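# CONVERGENCE AND SHARP ITERATION BOUNDS FOR THE TRAJECTORIES OF AVERAGED POWER BARRIERS IN CONVEX SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** The logarithmic central path of a convex semidefinite program (SDP) need not converge. The square root trajectory of Qian, Liao and Sun does, but no iteration bound was given for it. We study all averages of the power barriers between these two. Assuming an interior point and an optimal solution, the trajectories converge for every continuous convex objective if and only if the average gives no mass to the logarithm. For linear SDP of large order $n$ started at the analytic center, and for $2^{-n}\le\epsilon\le1/n$, we determine up to constant factors the worst-case number of straight steps needed to reach accuracy $\epsilon$ inside a fixed multiplicative neighborhood of the trajectory. For the square root it is $\Theta(n/\sqrt\epsilon)$. For an explicit barrier that is not self-concordant and whose trajectories always converge, it is $\Theta(\sqrt n\ln(n/\epsilon))$, as for the logarithm. From a central starting point, a Newton method attains this bound for objectives with a relatively Lipschitz Hessian, and its iterates converge to an optimal solution of maximal rank. Finally, for linear and convex quadratic SDP, a variant with the same start and the same bound converges to the analytic center of the optimal set without strict complementarity.

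**Key words:** *continuous trajectory, path-following method, convex semidefinite programming, iteration complexity, analytic center*

**Mathematics Subject Classification:** *90C22, 90C51, 90C60*

## 1 Introduction

We ask whether an interior point trajectory can be as cheap to follow as the central path and still converge for every convex objective. Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with $A\bullet B=\operatorname{tr}(AB)$. The problem is

$$\min\ f(X)\quad\text{s.t.}\quad A_k\bullet X=b_k,\ k=1,\dots,m,\quad X\succeq0,\tag{P}$$

where $f$ is convex. We write $\mathcal P^+$ for the feasible set, $\mathcal P^{++}$ for its positive definite part, $\mathcal O$ for the optimal set and $f^*$ for the optimal value. We also put $\mathcal L=\{H\in\mathcal S^n\mid A_k\bullet H=0,\ k=1,\dots,m\}$.

For linear $f$, the central path of the barrier $-\ln\det X$ can be followed to accuracy $\epsilon$ in $O(\sqrt n\ln(n/\epsilon))$ Newton steps [16]. We call this the classical bound. The limiting behavior of the path is less satisfactory. Under strict complementarity it converges to the analytic center of $\mathcal O$ [15]. Goldfarb and Scheinberg [9] stated this without strict complementarity, but Halická *et al*. [10] showed that the limit may then be a different point. For analytic $f$, convergence was proved in [14]. For smooth convex data, central paths can fail to converge [5, 8].

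Barriers that stay finite on the boundary behave better in this respect [12, 20]. Qian, Liao and Sun [19] studied the trajectory associated with $-\operatorname{tr}X^{1/2}$. They proved that it converges to an optimal solution of maximal rank whenever an optimal solution exists, and suggested it as a basis for new interior point methods. They did not estimate the cost of following it.

Less is known about such costs outside the self-concordant theory. For inverse barriers, den Hertog *et al*. [11] obtained upper bounds that are not polynomial. The kernel function methods of [18] change the search direction but keep the logarithmic path. The lower bounds of [1, 2, 6] concern logarithmic or self-concordant barriers.

We now define the trajectories. Let $\nu$ be a Borel probability measure on $[0,\frac12]$, and set

$$w(x)=\int x^p\,\nu(dp),\qquad G(x)=\frac{w(x)}x,\qquad\psi(x)=\int_x^1G(s)\,ds,\qquad h(X)=\operatorname{tr}\psi(X).\tag{1.1}$$

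Thus $\psi$ is an average of the kernels $(1-x^p)/p$, read as $-\ln x$ at $p=0$, and $\nabla h(X)=-G(X)$. Given $X^0\in\mathcal P^{++}$ and $t\ge0$, let

$$D(X)=h(X)-h(X^0)+G(X^0)\bullet(X-X^0),\qquad\Phi_t=tf+D,\qquad X(t)=\arg\min_{\mathcal P^{++}}\Phi_t.\tag{1.2}$$

For $f\in C^2$, this curve solves the ordinary differential equation

$$\big(\nabla^2h(X)+t\nabla^2f(X)\big)\dot X+\nabla f(X)\perp\mathcal L,\qquad\dot X\in\mathcal L,\qquad X(0)=X^0.$$

The point masses $\nu=\delta_0$ and $\nu=\delta_{1/2}$ give the second and the fourth system of [19], started at time zero and up to a constant change of time scale. For linear $f$ they also give the first and the third.

We show that convergence for all convex objectives holds exactly when $\nu(\{0\})=0$. The cost is governed by

$$\omega(T)=T\,G^{-1}(T),\qquad\omega_j=\omega(2^j),\qquad U_J=\sum_{j=0}^J\omega_j,\qquad V_J=\sum_{j=0}^J\frac1{\omega_j},\tag{1.3}$$

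where $G^{-1}$ is the inverse function. Consider linear problems started at the analytic center, with $n$ large and $2^{-n}\le\epsilon\le1/n$. The worst-case number of straight steps in a fixed multiplicative neighborhood of the trajectory is

$$\Theta\Big(\sqrt{n\,U_JV_J}\Big),\qquad J=\lceil\log_2(n/\epsilon)\rceil.\tag{1.4}$$

For the square root, (1.4) equals $\Theta(n/\sqrt\epsilon)$. In fact, no kernel that is finite at zero attains the classical bound in this model. However, the measure

$$\nu^*(dp)=\frac{dp}{\sqrt{2p}},\qquad0<p\le\tfrac12,\tag{1.5}$$

whose kernel grows like $\sqrt{\ln(1/x)}$, gives both convergence and the classical bound. No multiple of this barrier is self-concordant, since $x^2\psi''(x)\to0$ as $x\to0$. By letting $\nu$ vary during the run, we also obtain a method with the classical bound that converges to the analytic center of $\mathcal O$, for linear or convex quadratic $f$ and a start on the central path.

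Three earlier ideas are used. Our step count is a discrete, weighted form of the estimate of Nesterov and Nemirovski [17], which bounds the length of a central path through the increase of the barrier. Counting segments in a multiplicative neighborhood follows [1, 2]. Pushing a path toward the boundary by repeated constraints follows [6].

Below, $\|\cdot\|_F$ is the Frobenius norm and $\|H\|_X=\|X^{-1/2}HX^{-1/2}\|_F$. The extreme eigenvalues of $X$ are $\lambda_{\min}(X)$ and $\lambda_{\max}(X)$.

Section 2 collects basic properties, and Section 3 proves the convergence criterion. Sections 4 and 5 prove the upper and the lower bound in (1.4). Section 6 treats the analytic center, and Section 7 concludes.

## 2 Properties of the Continuous Trajectories

The first assumption is in force throughout. The other two are needed only for iteration bounds.

**Assumption 1.** *$f$ is convex and continuous on $\mathcal P^+$, a point $X^0\in\mathcal P^{++}$ is given, and (P) has an optimal solution $X^*$.*

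**Assumption 2.** *$n\ge2$, $X^0=I$ and $f(I)-f^*\le1$.*

**Assumption 3.** *$f\in C^2$ on $\mathcal P^{++}$, and there is $\beta\ge4$ such that, for $X\in\mathcal P^{++}$ and $H\in\mathcal L$ with $\rho=\beta\|H\|_X\le1$,*

$$(1-\rho)\nabla^2f(X)\preceq\nabla^2f(X+H)\preceq(1+\rho)\nabla^2f(X)\quad\text{on }\mathcal L.\tag{2.1}$$

For $n\ge2$, Assumption 2 is a normalization: use the variable $(X^0)^{-1/2}X(X^0)^{-1/2}$ and rescale $f$. Under it we put

$$R=\max\{n,\operatorname{tr}X^*\}.$$

We call $I$ *central* if $\tau\nabla f(I)-I\perp\mathcal L$ for some $\tau\ge0$. This means that $I$ lies on the usual central path or is the analytic center of $\mathcal P^+$. In that case $\operatorname{tr}X^*-n=\tau\nabla f(I)\bullet(X^*-I)\le0$, so $R=n$.

Assumption 3 is a relative Lipschitz condition of the kind used by Jarre [13]. Linear and convex quadratic functions satisfy it with $\beta=4$.

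**Lemma 2.1.** *Let $x,T>0$ and $c\ge1$.*

*(i) $w(x)\le w(cx)\le\sqrt c\,w(x)$, $w(x)\le\max\{1,\sqrt x\}$, and $\frac12w(x)\le x^2\psi''(x)\le w(x)$. The function $w$ extends continuously to zero with $w(0)=\nu(\{0\})$.*

*(ii) $\omega(T)=w(G^{-1}(T))$, $\omega(1)=1$, and $\omega(T)/c\le\omega(cT)\le\omega(T)$.*

*(iii) The sequence $\ln\omega_j$ is convex, and $\psi(G^{-1}(2^j))\le2U_j$.*

*Proof.* The inequalities in (i) hold for each power $x^p$ with $0\le p\le\frac12$, and we integrate them. The value at zero follows from dominated convergence.

By (i), $G$ is a decreasing bijection of $(0,\infty)$ with $G(x/c)\le cG(x)\le G(x/c^2)$. Hence $G^{-1}(T)/c^2\le G^{-1}(cT)\le G^{-1}(T)/c$, which gives (ii).

The function $s\mapsto\ln G(e^{-s})=\ln\int e^{(1-p)s}\nu(dp)$ is increasing, and it is convex by Hölder's inequality. Its inverse $s(\tau)$ is therefore concave, and $\ln\omega(e^\tau)=\tau-s(\tau)$ is convex. Finally, with $x_i=G^{-1}(2^i)$ we have $\int_{x_{i+1}}^{x_i}G\le2^{i+1}x_i=2\omega_i$. Summing over $i<j$ completes (iii). □

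The next lemma uses the integral representation of matrix powers, in the manner of [7].

**Lemma 2.2.** *For $X\succ0$ and $H\in\mathcal S^n$,*

$$\tfrac12w(\lambda_{\min}(X))\|H\|_X^2\le\nabla^2h(X)[H,H]\le w(\lambda_{\max}(X))\|H\|_X^2,\tag{2.2}$$

*and $\nabla^2h(X)[H,H]\ge\psi''(\lambda_{\max}(X))\|H\|_F^2$. Moreover, $h$ satisfies (2.1) for every $\beta\ge4$.*

*Proof.* In an eigenbasis of $X$ we have $\nabla^2h(X)[H,H]=\sum_{i,j}c_{ij}H_{ij}^2$, where $c_{ij}$ is the mean of $\psi''$ between the eigenvalues $\lambda_i$ and $\lambda_j$ [3, Chapter V]. The corresponding mean of $x^{-2}$ is $1/(\lambda_i\lambda_j)$. The three bounds now follow from Lemma 2.1(i) and the fact that $\psi''$ is decreasing.

For $0<p<1$ we have $x^{p-1}=\frac{\sin\pi p}\pi\int_0^\infty\frac{s^{p-1}}{x+s}ds$. Hence $G(x)=\int(x+s)^{-1}\sigma(ds)$ for a positive measure $\sigma$ on $[0,\infty)$, and

$$\nabla^2h(X)[K,K]=\int\|K\|_{X+sI}^2\,\sigma(ds).$$

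If $r=\|H\|_X\le\frac14$, then $X+H+sI$ lies between $(1-r)(X+sI)$ and $(1+r)(X+sI)$. The function $Z\mapsto\|K\|_Z^2$ is nonincreasing in the semidefinite order and homogeneous of degree $-2$. So $\nabla^2h(X+H)$ lies between $(1+r)^{-2}\nabla^2h(X)$ and $(1-r)^{-2}\nabla^2h(X)$. Both factors belong to $[1-4r,1+4r]$. □

**Theorem 2.3.** *For every $t\ge0$, the point $X=X(t)$ exists and is unique. For all $Y\in\mathcal P^+$,*

$$t\big(f(X)-f(Y)\big)+G(X)\bullet Y\le\operatorname{tr}w(X)+G(X^0)\bullet(Y-X).\tag{2.3}$$

*The trajectory is bounded, and its cluster points as $t\to\infty$ are optimal. Under Assumption 2,*

$$t\big(f(X(t))-f^*\big)\le2R,\qquad\operatorname{tr}X(t)\le4R,\qquad\lambda_{\min}(X(t))\ge G^{-1}(2n+t).\tag{2.4}$$

*Proof.* Put $\psi(0)=\psi(0+)\in(0,\infty]$. Then $\Phi_t$ is lower semicontinuous on $\mathcal P^+$. It is coercive because $f\ge f^*$, $\psi(x)\ge-2\sqrt x$ and $G(X^0)\succ0$. So it has a minimizer $X$.

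Suppose that $X$ is singular, and let $X_s=X+s(X^0-X)$. Then

$$\frac d{ds}h(X_s)=\frac{\operatorname{tr}w(X_s)-G(X_s)\bullet X^0}{1-s}\to-\infty\quad\text{as }s\downarrow0,$$

while $f(X_s)-f(X)\le s(f(X^0)-f(X))$. This contradicts minimality. Thus $X\succ0$, and it is unique by strict convexity.

Comparing $X$ with $X+s(Y-X)$ and letting $s\downarrow0$ gives

$$0\le t\big(f(Y)-f(X)\big)+\big(G(X^0)-G(X)\big)\bullet(Y-X).$$

This is (2.3), since $G(X)\bullet X=\operatorname{tr}w(X)$. For $Y=X^*$, both terms on the left of (2.3) are nonnegative. As $w(x)\le1+\sqrt x$, it follows that $X(t)$ is bounded and that $f(X(t))-f^*=O(1/t)$.

If $X^0=I$, then $w(x)\le1+x/2$ turns (2.3) into

$$t\big(f(X)-f(Y)\big)+G(X)\bullet Y+\tfrac12\operatorname{tr}X\le n+\operatorname{tr}Y.$$

The choice $Y=X^*$ gives the first two bounds in (2.4). The choice $Y=I$ gives $\operatorname{tr}G(X)\le2n+t$, and hence the third. □

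## 3 Convergence of the Continuous Trajectories

Since $\mathcal O$ is convex, all optimal solutions of maximal rank have the same range $B$, and $B$ contains the range of every optimal solution. We write $Y_B$ for the compression of $Y$ to $B$.

**Theorem 3.1.** *If $\nu(\{0\})=0$, then $X(t)$ converges as $t\to\infty$. The limit has maximal rank in $\mathcal O$, and it is the unique minimizer of*

$$D_B(Y)=\operatorname{tr}\psi(Y_B)+G(X^0)\bullet Y$$

*among the optimal solutions of maximal rank.*

*Proof.* Let $\bar X\in\mathcal O$ be a cluster point, and let $Y\in\mathcal O$ and $s>0$. We use $G(X)\succeq G(X+sI)$ in (2.3) and pass to the limit:

$$G(\bar X+sI)\bullet Y\le\operatorname{tr}w(\bar X)+G(X^0)\bullet(Y-\bar X).$$

Since $G(s)\to\infty$ as $s\downarrow0$, the matrix $Y$ vanishes on the kernel of $\bar X$. As $Y$ is arbitrary, the range of $\bar X$ is $B$.

Because $w(0)=0$, we have $\operatorname{tr}w(\bar X)=G(\bar X_B)\bullet\bar X_B$. Letting $s\downarrow0$ yields

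$$-G(\bar X_B)\bullet(Y_B-\bar X_B)+G(X^0)\bullet(Y-\bar X)\ge0\qquad\text{for all }Y\in\mathcal O.$$

This is the optimality condition for the strictly convex function $D_B$. The bounded trajectory therefore has only one cluster point. □

In particular, the limit depends on $f$ and on the constraints only through $\mathcal O$. The converse uses sublevel sets whose tilt alternates, as in the examples of [5, 8]. Here and in Section 5 we write

$$\phi(x)=\psi(x)+\psi(2-x),\qquad F=-\phi'.\tag{3.1}$$

The function $F$ is a decreasing bijection from $(0,2)$ onto $\mathbb R$, and $F(1)=0$.

**Theorem 3.2.** *If $a=\nu(\{0\})>0$, there is a problem with $n=4$, a compact feasible set and a convex $f\in C^\infty$ for which $X(t)$ does not converge.*

*Proof.* Let the feasible matrices be $\operatorname{diag}(u,2-u,v,2-v)$ with $u,v\in[0,2]$, and let $X^0=I$. Take a convex $\chi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$ and has $0<\chi'\le1$ on $(0,\infty)$. Choose $c_i>0$ with $\sum_{i>j}c_i\le c_j\chi'(8^{-j}/2)$ for all $j\ge1$, and put

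$$f(u,v)=\sum_{i\ge1}c_i\,\chi\Big(v-8^{-i}\big(1+\tfrac12(-1)^i(u-1)\big)\Big).$$

This function is smooth, convex and nonnegative. On the feasible set it vanishes exactly where $v=0$, so $v(t)\to0$. The trajectory is continuous by the implicit function theorem. Hence there are times $t_j\to\infty$ with $v(t_j)=2\cdot8^{-j}$.

At $X(t_j)$, let $e_i$ be the derivative of the $i$th term with respect to $v$. Then $e_i=0$ for $i<j$, and $e_j\ge c_j\chi'(8^{-j}/2)\ge\sum_{i>j}e_i$. Therefore

$$0<f_v\le2e_j,\qquad(-1)^{j+1}f_u\ge\tfrac148^{-j}e_j.$$

The optimality conditions $t_jf_u=F(u)$ and $t_jf_v=F(v)$ give

$$(-1)^{j+1}F(u(t_j))\ge\tfrac1{16}v(t_j)F(v(t_j))\to\tfrac a{16}.$$

So $u(t_j)$ lies alternately below and above $1$, at a distance bounded away from zero. □

## 4 A Path-Following Method and Its Iteration Bound

Assumptions 1–3 hold in this section. By Lemma 2.2, $\Phi_t$ satisfies (2.1). Also $D(X)=h(X)+\operatorname{tr}X-n\ge0=D(I)$.

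On $\mathcal L$, let $\|H\|_{X,t}^2=\nabla^2\Phi_t(X)[H,H]$, and let $\|\cdot\|_{X,t}^*$ be the dual norm. The Newton direction of $\Phi_t$ in $\mathcal L$ has norm

$$\eta(X,t)=\|\nabla\Phi_t(X)\|_{X,t}^*.$$

A number $\theta\in(0,1]$ is *admissible* at $X\in\mathcal P^{++}$ if $2\beta^2\theta^2\le w(\lambda_{\min}(X))$. By (2.2), we then have

$$\beta\|H\|_X\le\|H\|_{X,t}/\theta\qquad\text{for }H\in\mathcal L.\tag{4.1}$$

We say that $X$ is *$(t,\theta)$-centered* if $\theta$ is admissible at $X$ and $\eta(X,t)\le\theta/1000$. The first lemma adapts the standard analysis of Newton's method [16] to the local scale $\theta$.

**Lemma 4.1.** *Let $t>0$, let $\theta$ be admissible at $X$, and write $\eta=\eta(X,t)$.*

*(i) If $\eta\le\theta/50$, the full Newton step $X^+$ satisfies*

$$\|X^+-X\|_X\le\tfrac1{200},\qquad\eta(X^+,t)\le\frac\theta{2500},\qquad\Phi_t(X)-\Phi_t(X^+)\ge0.49\eta^2.$$

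*(ii) If $X$ is $(t,\theta)$-centered, then*

$$\|X(t)-X\|_X\le10^{-3},\quad\operatorname{tr}X\le8R,\quad\|X(t)-X\|_F\le R\theta,\quad f(X)-f^*\le\frac{10R}t.$$

*(iii) If $X=I$ and $t\le(\theta/2000)^2$, then $X$ is $(t,\theta)$-centered.*

*Proof.* (i) Let $\Delta=X^+-X$. By (4.1), $\rho=\beta\|\Delta\|_X\le1/50$. On $\mathcal L$,

$$\nabla\Phi_t(X^+)=\int_0^1\big(\nabla^2\Phi_t(X+s\Delta)-\nabla^2\Phi_t(X)\big)\Delta\,ds.$$

So (2.1) gives $\eta(X^+,t)\le\frac12(1-\rho)^{-1/2}\rho\eta\le\theta/2500$. By Taylor's formula, the decrease of $\Phi_t$ is at least $\eta^2-\frac12(1+\rho)\eta^2$.

(ii) If $H\in\mathcal L$ and $\|H\|_{X,t}=s\le\theta/3$, then (2.1) and (4.1) give

$$\Phi_t(X+H)-\Phi_t(X)\ge-\eta s+s^2/3.$$

The right side is positive for $s>3\eta$. By convexity, $\|X(t)-X\|_{X,t}\le3\eta$, and (4.1) gives the first bound. In particular $\frac12X(t)\preceq X\preceq2X(t)$, so $\operatorname{tr}X\le8R$. The third bound follows from Lemma 2.2 and $\psi''(8R)\ge1/(128R^2)$.

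Convexity also gives $\Phi_t(X)-\Phi_t(X(t))\le3\eta^2\le1$ and

$$h(X(t))-h(X)\le G(X(t))\bullet(X-X(t))\le\operatorname{tr}w(X(t))\le3R.$$

Hence $t(f(X)-f(X(t)))\le1+3R+4R\le8R$. Together with (2.4), this proves the last bound.

(iii) We may assume $\eta>0$. Take $H$ in the Newton direction with $\|H\|_{I,t}=\sqrt t$. Since $D\ge0$ and $f\ge f(I)-1$,

$$-t\le\Phi_t(I+H)-\Phi_t(I)\le-\eta\sqrt t+t.$$

Thus $\eta\le2\sqrt t\le\theta/1000$. □

The *basic step* from a $(t,\theta)$-centered point $X$ sets

$$\gamma=\min\Big\{1,\ \frac\theta{100\,\|t\nabla f(X)\|_{X,t}^*}\Big\},\qquad t^+=(1+\gamma)t,\tag{4.2}$$

with $\gamma=1$ if the denominator vanishes. It then takes one full Newton step for $\Phi_{t^+}$, which yields $X^+$. The next lemma shows that a small $\gamma$ is paid for by a large increase of $D$. It takes the place of the barrier parameter in our analysis.

**Lemma 4.2.** *The basic step satisfies $\|X^+-X\|_X\le1/200$, $\eta(X^+,t^+)\le\theta/2500$, and*

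$$10^{-6}\,\frac{\theta^2}\gamma\le D(X^+)-D(X)+\gamma\theta^2.\tag{4.3}$$

*Proof.* Let $\eta'=\eta(X,t^+)$. We have $\nabla\Phi_{t^+}=\nabla\Phi_t+\gamma t\nabla f$, and $\nabla^2\Phi_t\preceq\nabla^2\Phi_{t^+}\preceq2\nabla^2\Phi_t$ on $\mathcal L$. Hence $\eta'\le0.011\theta$, and Lemma 4.1(i) gives the first two claims. If $\gamma<1$, we also get $\eta'\ge0.009\theta/\sqrt2\ge0.006\theta$.

By convexity,

$$\Phi_t(X)-\Phi_t(X^+)\le\eta(X,t)\|X^+-X\|_{X,t}\le0.001\,\theta\eta'.$$

The identity $\Phi_{t^+}=(1+\gamma)\Phi_t-\gamma D$ and Lemma 4.1(i) now yield

$$\gamma\big(D(X^+)-D(X)\big)\ge\eta'(0.49\eta'-0.002\theta).$$

If $\gamma<1$, the right side is at least $10^{-6}\theta^2$. If $\gamma=1$, it is at least $-\theta^2/2$. In both cases (4.3) follows. □

Consider $N$ consecutive basic steps with parameters $\theta_k,\gamma_k$ that end at $X_N$. We sum (4.3), use $D\ge0$, and apply the Cauchy–Schwarz inequality to obtain

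$$N^2\le10^6\Big(D(X_N)+\sum_k\gamma_k\theta_k^2\Big)\sum_k\frac{\gamma_k}{\theta_k^2}.\tag{4.4}$$

**Algorithm 1.** Put $\theta(t)=\sqrt{\omega(2n+t)}/(2\beta)$. Start with $X_0=I$ and $t_0=(\theta(1)/2000)^2$. For $k\ge0$, obtain $(X_{k+1},t_{k+1})$ from $(X_k,t_k)$ by the basic step with $\theta_k=\theta(t_k)$.

The algorithm uses neither $\epsilon$ nor $R$. For $M\ge1$, define the neighborhood

$$\mathcal N_M=\{Y\in\mathcal P^{++}\mid M^{-1}X(t)\preceq Y\preceq MX(t)\text{ for some }t\ge0\}.$$

**Theorem 4.3.** *Under Assumptions 1–3, Algorithm 1 is well defined, and the polygonal curve through its iterates lies in $\mathcal N_2$. Let $0<\epsilon\le1/n$ and $J=\lceil\log_2(R/\epsilon)\rceil$. Then*

$$f(X_k)-f^*\le\epsilon\qquad\text{for all }k\ge C\sqrt{R\,U_JV_J},$$

*where $C$ depends only on $\beta$. If $\nu(\{0\})=0$, the iterates converge to the point described in Theorem 3.1.*

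*Proof.* We first show that $X_k$ is $(t_k,\theta_k)$-centered. For $k=0$ this is Lemma 4.1(iii). If it holds for $k$, then (2.4) and Lemmas 4.1 and 4.2 give

$$\lambda_{\min}(X_{k+1})\ge\tfrac14G^{-1}(2n+t_k).\tag{4.5}$$

By Lemma 2.1, $\theta_k$ is therefore admissible at $X_{k+1}$, and $\theta_k/\sqrt2\le\theta_{k+1}\le\theta_k$. Lemma 4.2 completes the induction. The bounds $10^{-3}$ and $1/200$ in these lemmas place each segment $[X_k,X_{k+1}]$ in $\mathcal N_2$.

Let $N\ge1$ satisfy $t_{N-1}<10R/\epsilon$. In the estimates below, constants depend only on $\beta$. By Lemma 2.1(ii), $U_{J+6}=O(U_J)$ and $V_{J+6}=O(V_J)$. Inequality (4.5) gives $\lambda_{\min}(X_N)\ge G^{-1}(2^{J+6})$. So by Lemma 2.1(iii),

$$D(X_N)\le2nU_{J+6}+8R=O(RU_J).$$

Group the steps $k<N$ by the interval $[2^j,2^{j+1})$ that contains $t_k$, so that $j\le J+3$. Within one group,

$$\sum\gamma_k=\sum\frac{t_{k+1}-t_k}{t_k}\le3.$$

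If $2^j\ge n$, then $\omega_{j+2}\le4\beta^2\theta_k^2\le\omega_j$. Since $\omega(2n+1)\ge1/(2n+1)$, there are $O(\ln n)$ other groups, and in them $\omega(n)/4\le4\beta^2\theta_k^2\le1$. Moreover, $J\ge2\log_2n$ implies $V_J\ge(\log_2n)/\omega(n)$. Consequently

$$\sum_k\gamma_k\theta_k^2=O(U_J+\ln n),\qquad\sum_k\frac{\gamma_k}{\theta_k^2}=O(V_J).$$

Now (4.4) gives $N^2=O(RU_JV_J)$. Beyond this number of steps we have $t_k\ge10R/\epsilon$, and Lemma 4.1(ii) gives the stated accuracy.

In particular $t_k\to\infty$. If $\nu(\{0\})=0$, then $\theta_k\to0$, and so $\|X_k-X(t_k)\|_F\le R\theta_k\to0$. Theorem 3.1 finishes the proof. □

Suppose that $\nu$ has a density proportional to $p^{b-1}$, with $b>0$. Substituting $p'=ps$ in (1.1) shows that $w(e^{-s})=\Theta((1+s)^{-b})$ for $s\ge0$. Since $4^{-j}\le G^{-1}(2^j)\le2^{-j}$, we get

$$\omega_j=\Theta\big((1+j)^{-b}\big).\tag{4.6}$$

For $b=\frac12$ this gives $U_J=\Theta(J^{1/2})$ and $V_J=\Theta(J^{3/2})$. We have thus answered the opening question.

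**Corollary 4.4.** *Let $\nu=\nu^*$ as in (1.5). Under Assumption 1, the trajectory converges to an optimal solution of maximal rank. Under Assumptions 1–3, the iterates of Algorithm 1 converge to the same point, and they reach accuracy $\epsilon\le1/n$ in $O(\sqrt R\ln(R/\epsilon))$ Newton steps, with a constant depending only on $\beta$. If $I$ is central, this bound is $O(\sqrt n\ln(n/\epsilon))$.*

## 5 Matching Lower Bounds

In this section, a *kernel* is any differentiable, strictly convex function $\psi$ on $(0,\infty)$ with $\psi'(0+)=-\infty$. It need not have the form (1.1).

We consider linear problems that satisfy Assumption 2 and have $\operatorname{tr}X=n$ on $\mathcal P^+$. Then $I$ is the analytic center and $R=n$. The trajectory consists of the minimizers of $tf(X)+\operatorname{tr}\psi(X)$ over $\mathcal P^{++}$. For each such problem, take the least number of segments of a polygonal curve in $\mathcal N_M$ that joins $I$ to a point with $f-f^*\le\epsilon$. Let $N_\psi(n,\epsilon,M)$ be the supremum of this number over the problems. The directions and lengths of the segments are not restricted.

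With $F$ as in (3.1), put $\hat\omega(T)=TF^{-1}(T)$ for $T>0$.

**Lemma 5.1.** *Let $k,q$ be positive integers with $4kq\le n$, and put $W=\sum_{l=0}^{k-1}\hat\omega(2^l)$. If $3\cdot4^k\sqrt{M\epsilon}\le\min\{1,W\}$, then*

$$N_\psi(n,\epsilon,M)\ge\sum_{i=1}^k\left(\frac1{51M}\sqrt{\frac{qW}{\hat\omega(T_i)}}-1\right),\qquad\text{where }T_i=\frac{qW}{18M4^i\epsilon}.\tag{5.1}$$

*Proof.* Put $g_j=4^j\epsilon$ and $z_j=3\sqrt{Mg_j}$. The variables are $v,u_1,\dots,u_{2k-1}$, and the objective is $v$. The matrix $X$ is block diagonal. It contains the block

$$E=\begin{pmatrix}2-v&y\\y&v\end{pmatrix},\qquad y=\frac1W\sum_{j=1}^{2k-1}z_j(u_j-v),$$

then $q$ copies of $\operatorname{diag}(u_j,2-u_j)$ for each $j$, and an identity block that fills the order up to $n$. The trace is $n$. Setting all variables to one gives $I$, and setting them to zero gives an optimal solution with value $0$.

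The smaller eigenvalue of $E$ is $\lambda=1-\sqrt{(1-v)^2+y^2}$, and

$$\operatorname{tr}\psi(X)=\phi(\lambda)+q\sum_j\phi(u_j)+\text{const}.$$

We first show that the trajectory runs close to the circle $\lambda=0$. Fix $1\le i\le k$, and consider a point of the trajectory with $v\le Mg_i=z_i^2/9$. Then $\lambda\le v\le1/9$ and $y^2\le2v$. Since $\sum_jz_j\le z_{2k}\le W$,

$$\frac1W\sum_jz_ju_j\le y+v\le3\sqrt v\le z_i.\tag{5.2}$$

Stationarity with respect to $u_j$ reads

$$qF(u_j)=\frac{\xi z_j}W,\qquad\text{where }\xi=\frac{yF(\lambda)}{1-\lambda}.$$

If $\xi<qW/z_i$, then $u_j>F^{-1}(2^{j-i})$ for every $j$. The terms $j=i,\dots,i+k-1$ on the left of (5.2) would then sum to more than $z_i$, which is impossible. Hence $\xi\ge qW/z_i$. It follows that $0<y\le z_i$ and

$$F(\lambda)\ge\frac{qW}{2z_i^2}=T_i.$$

By the definition of $\mathcal N_M$, every point of $\mathcal N_M$ with $v\le g_i$ therefore satisfies

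$$\lambda\le d_i:=MF^{-1}(T_i),\qquad\text{where}\quad\frac{g_i}{d_i}=\frac{qW}{18M^2\hat\omega(T_i)}.\tag{5.3}$$

Now take a polygonal curve in $\mathcal N_M$ from $v=1$ to $v\le\epsilon$. Let its $i$th arc run from the last point with $v=g_i$ to the last point with $v=g_{i-1}$. We claim that this arc has at least $\frac1{12}\sqrt{g_i/d_i}$ straight pieces. This is clear if $d_i>g_i/4$, so assume $d_i\le g_i/4$.

By (5.3), along the arc the point $(1-v,y)$ stays in the annulus with radii $1-d_i$ and $1$. A segment in this annulus has length at most $2\sqrt{2d_i}$. At the start of the arc we have $y^2\ge2g_i-g_i^2-2d_i\ge g_i$, and at its end $y^2\le g_i/2$. So $y$ changes by at least $\sqrt{g_i}/4$, which proves the claim.

Cutting the curve between two consecutive arcs adds at most one piece. Summing over $i$ and using $12\sqrt{18}<51$ gives (5.1). □

**Theorem 5.2.** *There are absolute constants $c,C>0$, and for each $M\ge2$ a number $n_0(M)$, with the following property. For every kernel of the form (1.1), all $n\ge n_0(M)$ and all $2^{-n}\le\epsilon\le1/n$,*

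$$cM^{-3/2}\sqrt{nU_JV_J}\le N_\psi(n,\epsilon,M)\le C\sqrt{nU_JV_J},\qquad J=\lceil\log_2(n/\epsilon)\rceil.$$

*Proof.* The upper bound is Theorem 4.3 with $\beta=4$ and $R=n$.

For the lower bound, note that $G-1\le F\le G$ on $(0,1]$. Hence $\hat\omega(T)\le\omega(T)$ for all $T>0$. For $T\ge1$ we also have $F^{-1}(T)\ge G^{-1}(2T)$, so $\hat\omega(T)\ge\omega(T)/4$.

Let $K$ be the largest integer in $[0,J]$ with $\omega_{J-K}\le2\omega_J$. Put

$$k=\lfloor K/16\rfloor+1,\qquad q=\lfloor n/(4k)\rfloor,$$

and define $W$ as in Lemma 5.1. By the maximality of $K$ and the convexity of $\ln\omega_j$, we have $\omega_{j+K+1}<\omega_j/2$ whenever $0\le j\le J-K-1$. Summing in blocks of length $K+1\le16k$ gives

$$U_J\le2\sum_{j=0}^K\omega_j\le32\sum_{j=0}^{k-1}\omega_j\le128W,\qquad V_J\le\frac{2(K+1)}{\omega_J}\le\frac{32k}{\omega_J}.\tag{5.4}$$

We check the hypotheses of Lemma 5.1 for large $n$. From $J\le2n$ we get $4k\le n$, and hence $q\ge n/(8k)$. From $2^J\le2\epsilon^{-2}$ we get $4^k\le8\epsilon^{-1/4}$. So

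$$3\cdot4^k\sqrt{M\epsilon}\le24\sqrt M\,n^{-1/4}\le\tfrac14\le W.$$

Next, $k4^k\le8^k\le8\cdot2^K$ and $n/\epsilon\ge2^{J-1}$. Therefore $T_i\ge2^{J-K}/(10^4M)$ for $i\le k$. Lemma 2.1(ii) gives

$$\hat\omega(T_i)\le10^4M\omega_{J-K}\le2\cdot10^4M\omega_J.$$

Since $W\ge k\omega_J/4$, we have $qW/\omega_J\ge n/32$. Thus, for $n\ge n_0(M)$, subtracting $1$ removes at most half of each term in (5.1). For an absolute constant $c'>0$ we obtain

$$N_\psi(n,\epsilon,M)\ge c'M^{-3/2}k\sqrt{\frac{qW}{\omega_J}}\ge c'M^{-3/2}\sqrt{\frac{nWk}{8\omega_J}}.$$

Together with (5.4), this proves the theorem. □

The table applies Theorems 3.1, 3.2 and 5.2 to some measures. Here $L=\ln(n/\epsilon)$, $M\ge2$ is fixed, and $n,\epsilon$ are as in Theorem 5.2. The middle rows use (4.6), and the constants may depend on $b$ or $p$.

| Measure $\nu$ | Order of $N_\psi$ | Always convergent |
|---|---|---|
| $\delta_0$ (logarithm) | $\sqrt n\,L$ | no |
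| density $\propto p^{b-1}$, $0<b<1$ | $\sqrt n\,L$ | yes |
| uniform density | $\sqrt n\,L\sqrt{\ln L}$ | yes |
| density $\propto p^{b-1}$, $b>1$ | $\sqrt n\,L^{(1+b)/2}$ | yes |
| $\delta_p$, $0<p\le\frac12$ | $\sqrt n\,(n/\epsilon)^{p/(2-2p)}$ | yes |

In particular, the third and the fourth trajectory of [19] need $\Theta(n/\sqrt\epsilon)$ segments in the worst case. Their kernel is finite at zero. The next theorem shows that this property alone rules out the classical bound.

**Theorem 5.3.** *Let $\psi$ be any kernel with $\psi(0+)<\infty$, and let $M\ge1$. For $\epsilon=2^{-n}$,*

$$\lim_{n\to\infty}\frac{N_\psi(n,\epsilon,M)}{\sqrt n\ln(n/\epsilon)}=\infty.$$

*Proof.* Apply Lemma 5.1 with $q=1$ and $k=\lfloor n/8\rfloor$. Since $W\ge\hat\omega(1)>0$, its hypotheses hold for large $n$, and $T_k\to\infty$. We have

$$\int_0^\infty F^{-1}=\int_0^1F<\infty,\qquad\hat\omega(T)\le2\int_{T/2}^TF^{-1}.$$

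Hence $s_n:=\sum_{i=1}^k\hat\omega(T_i)\le2\int_{T_k/2}^\infty F^{-1}\to0$. Jensen's inequality gives

$$\sum_{i=1}^k\hat\omega(T_i)^{-1/2}\ge k^{3/2}s_n^{-1/2}.$$

So $N_\psi/n^{3/2}\to\infty$, whereas $\sqrt n\ln(n/\epsilon)=O(n^{3/2})$. □

## 6 Convergence to the Analytic Center

The analytic center of a bounded optimal set $\mathcal O$ is the maximizer of $\ln\det Y_B$ over $\mathcal O$. Theorem 3.1 suggests how to reach it: $w$ should tend to one on the eigenvalues that stay positive, and to zero on those that vanish. We arrange this by moving $\nu$ slowly toward $\delta_0$.

In this section $f$ is linear or convex quadratic, and $\beta=4$. For $j\ge1$, put

$$a_j=2^{-j},\qquad\nu_j=a_j\delta_0+(1-a_j)\delta_{a_j},\qquad\vartheta_j=\frac{\sqrt{a_j}}8,\qquad Q_j=\Big\lceil\frac{1000\sqrt n}{\vartheta_j^2}\Big\rceil.$$

Let $w_j,\psi_j,h_j$ be the functions (1.1) for $\nu_j$.

**Algorithm 2.** Start with $X=I$ and $t=(\vartheta_1/2000)^2$. For $j=1,2,\dots$, perform stage $j$:

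(a) With $\nu=\nu_j$ and $\theta=\vartheta_j$, take basic steps until $t\ge\exp(4^j)$.

(b) Keep $t$ fixed. For $i=1,\dots,Q_j$, set $\nu=\nu_j+\frac i{Q_j}(\nu_{j+1}-\nu_j)$ and take one full Newton step for $\Phi_t$.

**Theorem 6.1.** *Let $f$ be linear or convex quadratic, let Assumptions 1 and 2 hold, and let $I$ be central. Then the whole sequence of iterates of Algorithm 2 converges to the analytic center of $\mathcal O$. For $0<\epsilon\le1/n$, all iterates after the first $O(\sqrt n\ln(n/\epsilon))$ satisfy $f(X)-f^*\le\epsilon$.*

*Proof.* Recall that $R=n$. We first show that every iterate of stage $j$ is $(t,\vartheta_j)$-centered for the current measure. Every measure of this stage has $w\ge a_j/2=2\beta^2\vartheta_j^2$, so $\vartheta_j$ is admissible everywhere. Lemma 4.1(iii) covers the start, and Lemma 4.2 covers part (a).

In part (b), one change of measure adds $(h_{j+1}-h_j)/Q_j$ to $\Phi_t$. At a centered point we have $\operatorname{tr}X\le8n$. Also $|w_{j+1}(x)-w_j(x)|^2\le1+x$ by Lemma 2.1(i). Using (2.2) for the second bound, we get

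$$|\nabla(h_{j+1}-h_j)(X)\bullet H|\le3\sqrt n\,\|H\|_X,\qquad\nabla^2h_j(X)[H,H]\le3\sqrt n\,\|H\|_X^2.$$

By (4.1) and the choice of $Q_j$, the gradient changes by at most $\vartheta_j/1000$ in the old dual norm, and the new Hessian is at least half the old one. The new value of $\eta$ is therefore at most $2\sqrt2\,\vartheta_j/1000$. By Lemma 4.1(i), the Newton step reduces it to at most $\vartheta_j/2500\le\vartheta_{j+1}/1000$. So centering is preserved, also on entering the next stage.

Next we count the steps. Suppose that part (a) of stage $j$ has $N_j$ steps. It ends with $t\le2\exp(4^j)$. Since $\gamma\le\log_2(1+\gamma)$ on $[0,1]$, we have $\sum\gamma_k=O(4^j)$. By (2.4) and Lemmas 2.1 and 4.1, its last point satisfies $\lambda_{\min}(X)\ge\frac12(2n+t)^{-2}$. As $\psi_j(x)\le a_j\ln(1/x)+1/a_j$,

$$D(X)=O\big(n(2^j+2^{-j}\ln n)\big).$$

Inequality (4.4) now gives $N_j^2=O(n(16^j+4^j\ln n))$. Part (b) has $Q_j=O(2^j\sqrt n)$ steps. We sum over the stages up to the first one with $4^j\ge\ln(10n/\epsilon)$. The total is $O(\sqrt n\ln(n/\epsilon))$, and from then on Lemma 4.1(ii) gives $f(X)-f^*\le\epsilon$.

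It remains to identify the limit. Let $Y,Y'\in\mathcal O$. The quadratic function $f$ is constant on the line through them, so $Y-Y'$ lies in the kernel of its Hessian on $\mathcal L$. Hence

$$\nabla f(I)\bullet(Y-Y')=\nabla f(Y)\bullet(Y-Y')=0.$$

Since $I$ is central, the trace is constant on $\mathcal O$. In particular, $\mathcal O$ is compact.

Let $Z_k$ be the exact minimizer of $\Phi_t$ for the parameter and the measure of the $k$th iterate. Denote the functions (1.1) of that measure by $w^{(k)}$ and $G^{(k)}$. By Lemma 4.1(ii), the distance from the $k$th iterate to $Z_k$ tends to zero. By (2.4), the $Z_k$ lie in a compact semialgebraic set and satisfy $f(Z_k)-f^*\le2n/t$.

We use the Łojasiewicz inequality [4, Corollary 2.6.7]: if two continuous semialgebraic functions on a compact semialgebraic set have the same zeros, then each is bounded in absolute value by a constant times a positive power of the absolute value of the other. Applied to $\operatorname{dist}(\cdot,\mathcal O)$ and $f-f^*$, it gives $c_1,c_2>0$, depending on the problem, with

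$$\operatorname{dist}(Z_k,\mathcal O)\le c_1t^{-c_2}.$$

Let $r=\dim B$. The $n-r$ smallest eigenvalues of $Z_k$ are then at most $c_1t^{-c_2}$. In stage $j\ge2$ we have $t\ge\exp(4^{j-1})$, and $w^{(k)}(x)\le a_j+x^{a_j/2}$ for $x\le1$. Since $a_j4^{j-1}\to\infty$, these eigenvalues contribute $o(1)$ to $\operatorname{tr}w^{(k)}(Z_k)$. Each of the other eigenvalues contributes at most $(4n)^{a_j}$. Thus

$$\limsup_{k\to\infty}\operatorname{tr}w^{(k)}(Z_k)\le r.$$

Let $\bar X\in\mathcal O$ be a cluster point of $Z_k$. The functions $G^{(k)}$ converge to $1/x$ uniformly on compact subsets of $(0,\infty)$. As in the proof of Theorem 3.1, and because the trace is constant on $\mathcal O$, inequality (2.3) gives

$$(\bar X+sI)^{-1}\bullet Y\le r\qquad\text{for all }Y\in\mathcal O,\ s>0.$$

Letting $s\downarrow0$ shows that $\bar X$ has range $B$ and that $\bar X_B^{-1}\bullet(Y_B-\bar X_B)\le0$ for all $Y\in\mathcal O$. This condition characterizes the analytic center, which is therefore the only cluster point. □

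## 7 Concluding Remarks

Among the averaged power barriers, convergence for every convex objective requires only $x\psi'(x)\to0$ as $x\to0$, and this is compatible with the classical iteration bound. Finiteness at the boundary is a stronger requirement and is not compatible with it. For linear and convex quadratic problems with a central start, the analytic center of the optimal set can also be obtained as the limit of a method with the classical bound.

The upper bounds count Newton steps in exact arithmetic and measure accuracy in objective value. They give no rate for the distance to the limit. The lower bounds apply to methods that stay in $\mathcal N_M$, and do not bound the cost of computing a single point of a trajectory by other means. Barriers built from the constraint data, such as the one in [21], are not covered. We have not determined the sharp order for $\epsilon<2^{-n}$.
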